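# Learning Monotone k-Term DNF with "Don't Knows": A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning from a teacher who may answer "I don't know" to an adversarially chosen set of membership queries. Sloan and Turán proved that monotone $k$-term DNF is properly learnable in this model from $O(k(n^k+n^2\ell))$ membership queries, where $\ell$ is the number of unanswered queries. We give a short, self-contained proof of their theorem, which also lowers the bound to $2n^k+2+n\ell$. The learner is not told $k$ or $\ell$, and it runs in polynomial time for every fixed $k$. The same subroutine yields their bounds for learning arbitrary monotone DNF with membership and equivalence queries.

## 1 Introduction

A monotone DNF is usually learned by walking down from a positive instance until a term is reached [2]. A missing answer can block such a walk. Angluin and Slonim [4] showed how to cope with answers that are missing at random, and further results in their model were obtained by Goldman and Mathias [7] and by Bshouty and Eiron [6].

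Sloan and Turán [10] let an adversary choose the missing answers. Their main theorem (Theorem 4 of [10]) says that membership queries alone suffice to learn a monotone $k$-term DNF, with a hypothesis that itself has at most $k$ terms. This work was later incorporated in the journal paper [3]. We know of no simpler proof than theirs. Our comparison is with the text of [10], as we have not been able to consult the full text of [3].

The hard part of their proof is the limit of $k$ terms. Their learner commits to terms as it goes, although these need not be terms of the target. It uses a two-pass subroutine to produce candidate terms, and an inner loop that alternately enlarges the set of candidates and the set of instances to be covered. Three further lemmas, two of them inductions, show that it never commits to too many terms.

Our learner commits to nothing until it halts. It fills in a table of answers, working down from the top of the cube, and stops when a few of the queried instances form a DNF that fits the table. We need only check that any such formula is correct, and that the target itself qualifies by round $k$. Each check takes one paragraph and neither uses induction. The limit on the number of terms holds by construction.

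The ingredients are familiar. Searching past unanswered queries is done in [4, 10], and our Lemma 1 extracts the principle behind both passes of the subroutine in [10]. Lemma 2 is the standard fact that a $k$-term DNF is a $k$-CNF [9], which is also used to test monotone hypotheses in [1, 10]. Reading off a term from an instance that satisfies no other term is a technique of Blum and Rudich [5] and Kushilevitz [8]. Learning a monomial by intersecting positive instances goes back to Valiant [11] and appears in Theorem 1 of [10]. Our contribution is to combine these so that no intermediate hypothesis has to be analyzed.

Section 2 fixes the model and Section 3 describes our one subroutine. The main theorem is proved in Section 4.1. Section 4.2 treats the companion result with equivalence queries.

## 2 Definitions

We identify an *instance* in $\{0,1\}^n$ with the subset of $[n]=\{1,\dots,n\}$ on which it is 1, and also with the monotone term on those variables. A monotone DNF $h$ is a set of terms, and $h(x)=1$ if and only if $x$ contains one of them. We assume that no term of the target $f$ contains another, since redundant terms can be deleted.

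Two instances are *neighbors* if they differ in one position, and *comparable* if one contains the other. If $x\subseteq y$, the instances *between* them are all $w$ with $x\subseteq w\subseteq y$.

A *limited membership query* $\mathrm{LMQ}(x)$ returns either $f(x)$ or $\perp$ ("I don't know"). The set of instances with answer $\perp$ is arbitrary and is fixed in advance. We write $\ell$ for the number of $\perp$ answers that the learner receives.

Following [10], a hypothesis $h$ is *correct* in the *standard model* if $h(x)=f(x)$ whenever $\mathrm{LMQ}(x)\neq\perp$. In the *strict model*, it must agree with $f$ everywhere. In either model, an *equivalence query* on $h$ reports that $h$ is correct or returns a *counterexample*, that is, an instance at which the required agreement fails. Learning from membership queries alone always refers to the standard model.

## 3 A subroutine: surrounding the "Don't knows"

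All membership queries are made through the procedure of Figure 1, which records the answers in one global table. Let $D$ be the set of instances answered $\perp$ so far.

```
ASK(x)
  if x has not been queried
     query LMQ(x) and record the answer
     if the answer is ⊥, call ASK(y) for every neighbor y of x
```

*Figure 1: The subroutine ASK.*

Each $\perp$ causes $n$ recursive calls, so $s$ outside calls to ASK make at most $s+n\ell$ queries in total. Between outside calls, every neighbor of a member of $D$ has been queried. This has the following consequence.

**Lemma 1** *Suppose that $x$ has been queried and that $y\notin D$ is comparable with $x$. Then some instance between $x$ and $y$ has been answered 0 or 1.*

**Proof:** Follow a shortest path from $x$ to $y$ in the cube. Its first instance outside $D$ is either $x$ or a neighbor of a member of $D$, so it has been queried. □

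We also need one fact about formulas.

**Lemma 2** *If a monotone DNF $h$ has at most $j$ terms and $h(x)=0$, then $h(z)=0$ for some $z\supseteq x$ with at most $j$ zeros.*

**Proof:** From each term choose an element outside $x$. Remove the chosen elements from $[n]$ to obtain $z$. □

## 4 Learning monotone DNF

### 4.1 Monotone k-term DNF without equivalence queries

Let $\mathrm{meet}(z)$ be the intersection of all subsets of $z$ that have been answered 1 so far, or $[n]$ if there are none. When $z$ contains just one term of the target, this is the natural guess for that term. Algorithm LEVELS, shown in Figure 2, queries the cube one level at a time, together with these guesses. Step (b) is empty in round 0.

```
LEVELS
  for j = 0, 1, 2, ...
    (a) for each z with exactly j zeros:      ASK(z)
    (b) for each z with exactly j − 1 zeros:  ASK(meet(z))
    (c) if some set h of at most j queried instances, read as a DNF,
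        agrees with all recorded 0 and 1 answers, output h and halt
```

*Figure 2: Learning from limited membership queries alone.*

**Theorem 1** *If the target $f$ is a monotone DNF with $k$ terms, Algorithm LEVELS outputs a correct monotone DNF with at most $k$ terms, using at most $2n^k+2+n\ell$ limited membership queries. For fixed $k$, its running time is polynomial in $n$ and $\ell$.*

The proof rests on two lemmas.

**Lemma 3** *If LEVELS outputs $h$, then $h(x)=f(x)$ for every $x\notin D$.*

**Proof:** Suppose that $h(x)=1$. Then $x$ contains a term $t$ of $h$, and $t$ has been queried. Lemma 1 gives an instance $y$ with $t\subseteq y\subseteq x$ that has been answered 0 or 1. Since $h$ agrees with this answer,
$$f(x)\ge f(y)=h(y)=1.$$

Suppose that $h(x)=0$, and let $j$ be the last round. Lemma 2 gives $z\supseteq x$ with $h(z)=0$ and at most $j$ zeros, so $z$ has been queried. Lemma 1 gives an instance $y$ with $x\subseteq y\subseteq z$ that has been answered 0 or 1. Hence
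$$f(x)\le f(y)=h(y)=0. \qquad\square$$

**Lemma 4** *If LEVELS reaches step (c) of round $k$, then every term $t$ of $f$ has been queried.*

**Proof:** The other $k-1$ terms are false on $t$. By Lemma 2, some $z\supseteq t$ contains none of them and has exactly $j-1$ zeros, where $1\le j\le k$. Consider the moment in round $j$ when $\mathrm{meet}(z)$ is computed, and suppose that $t$ has not yet been queried. We show that $\mathrm{meet}(z)=t$, so that $t$ is queried next.

Every positive subset of $z$ contains $t$, so $\mathrm{meet}(z)\supseteq t$. Now let $i\notin t$. The instance $z\setminus\{i\}$ contains $t$, and it has been queried because it has at most $j$ zeros. Since $t\notin D$, Lemma 1 gives an instance $y$ with $t\subseteq y\subseteq z\setminus\{i\}$ that has been answered 0 or 1. The answer is 1 because $y\supseteq t$. Thus $i\notin\mathrm{meet}(z)$. □

**Proof of Theorem 1:** By Lemma 4, if round $k$ is reached, then $f$ itself passes the test in step (c). So the algorithm halts by round $k$, and its output has at most $k$ terms. The output is correct by Lemma 3.

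At most $n^k+1$ instances have $k$ or fewer zeros, and each accounts for at most two outside calls to ASK. The number of queries is therefore at most $q=2n^k+2+n\ell$. Each meet takes one pass through the table, and each execution of step (c) checks at most $(q+1)^k$ formulas against the table. □

This completes the proof of the main theorem. The next two remarks are not needed for it.

**Remark (a smaller search):** Like the algorithm of [10], LEVELS searches exhaustively through sets of candidate terms. It can make do with $k+\ell$ candidates. Among the queried instances that lie inside no instance answered 0, let $M$ be the set of minimal ones. Skip step (c) if $|M|>j+|D|$, and otherwise try only subsets of $M$. Lemmas 3 and 4 are unaffected.

In round $k$, a member of $M\setminus D$ was answered 1, so it contains a term of $f$. By Lemma 4 and minimality it equals that term. Hence $|M|\le k+|D|$. Replacing each term of $f$ by a member of $M$ inside it gives a formula that passes the test, so the algorithm still halts by round $k$. The running time becomes $(k+\ell+1)^k\cdot\mathrm{poly}(n,q)$.

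**Remark (lower bounds):** For fixed $k$, neither summand of $O(n^k+n\ell)$ can be improved in general by a learner that is not told $k$. A target with $k$ disjoint terms of size $\lfloor n/k\rfloor$ has $\lfloor n/k\rfloor^k$ maximal negative instances. Each must be queried, since adding it as a term changes no other value (compare [1]). For the second summand, Theorem 2 of [10] shows that $\ell=\sum_{i\le c}\binom ni$ answers of $\perp$ can force $\binom n{c+1}-1$ further queries, even for monomials. For fixed $c$ this is $\Omega(n\ell)$.

### 4.2 Arbitrary monotone DNF with equivalence queries

ASK also suffices for Theorem 5 of [10]. Here we keep the strategy of that paper, which adapts Angluin's algorithm [2], and simplify only the subroutine. In Figure 3, a *known negative* is an instance that has been answered 0 or returned as a negative counterexample. Counterexamples are stored separately from the table of ASK.

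```
P ← ∅
repeat
   h ← the members of P ∪ D that lie inside no known negative
   make an equivalence query on h; if h is correct, output h and halt
   if the counterexample v is positive
      p ← v
      for each i ∈ v
         ASK(p \ {i})
         if some subset of p \ {i} has been answered 1, set p ← p \ {i}
      add p to P
```

*Figure 3: Learning from equivalence and limited membership queries.*

**Theorem 2** *The algorithm of Figure 3 learns an $m$-term monotone DNF in polynomial time with at most $n(m+\ell)$ limited membership queries. It makes at most $m+1$ equivalence queries in the standard model, and at most $m+\ell+1$ in the strict model.*

**Proof:** Consider a positive counterexample $v$. The instance $p$ stays positive, so its final value contains a term $t$ of $f$. If $t=p$, then $t$ enters $P$. Otherwise take $i\in p\setminus t$. When $i$ was processed, ASK was called on a superset of $t$, and no subset of that instance had been answered 1 when the call returned. No superset of $t$ can be answered 0, so Lemma 1 forces $t\in D$.

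In both cases $t$ belongs to every later hypothesis, since it lies inside no negative instance. It did not belong to the current one, since $t\subseteq v$ and $h(v)=0$. There are thus at most $m$ positive counterexamples. This gives at most $nm$ outside calls to ASK and at most $nm+n\ell$ membership queries.

A negative counterexample $v$ contains a term $d$ of $h$. Then $d$ is negative, so $d\notin P$, and hence $d\in D$. If $v\notin D$, Lemma 1 gives an instance between $d$ and $v$ that has been answered 0, contradicting $d\in h$. So $v\in D$. This cannot happen in the standard model. In the strict model it happens at most once for each member of $D$, because all later hypotheses are false on $v$.

Counting the final equivalence query gives the stated bounds. Every step takes time polynomial in $n$ and the number of stored instances. □

## 5 Open problems

Even with the smaller search, the running time of LEVELS has a factor of about $\ell^k$. We do not know whether a correct hypothesis with at most $k$ terms can be found in time $n^{O(k)}\cdot\mathrm{poly}(\ell)$, with the degree in $\ell$ independent of $k$.

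Our argument also depends on seeing where the teacher fails. It would be interesting to find an equally short argument for the malicious membership queries of [3], where a bounded number of answers are wrong rather than missing.
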